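\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm,fullpage,hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Vhat}{\widehat{V}}
\newcommand{\Nmax}{N^{\max}_t}
\newcommand{\Nmin}{N^{\min}_t}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\normal}{\mathsf{N}}
\DeclareMathOperator{\vol}{Vol}

\begin{document}

\begin{center}
  {\Large\bf A one-step proof of the distance-based \\[2pt]
    and continuum Fano inequalities}

  \vspace*{.35cm}
  Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
  This note gives a short proof of the two Fano inequalities of Duchi
  and Wainwright. Each follows from one application of $\log u \le u-1$,
  which compares the posterior density with an explicit function taking
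  two values. The proof uses no discretization, chain rule or
  data-processing inequality. It yields the continuum inequality for an
  arbitrary prior, without regularity conditions. The ingredients are
  classical, and the contribution is the economy of the argument.
\end{abstract}


\section{Introduction}

Many impossibility results in communication and statistics rest on
Fano's inequality, which turns a shortage of information into a lower
bound on the probability of error. We first recall its classical
form~\cite[Chapter 2]{CoverTh06}. Logarithms are natural, $0\log 0=0$,
and $h_2(p)=-p\log p-(1-p)\log(1-p)$.

\begin{lemma}[Fano]
  \label{lemma:fano}
  If $V$ and $\Vhat$ take values in a finite set $\cV$ with
  $|\cV|\ge 2$, then
  \begin{equation*}
    H(V\mid\Vhat)\le h_2(\P(\Vhat\ne V))+\P(\Vhat\ne V)\log(|\cV|-1).
  \end{equation*}
\end{lemma}

Duchi and Wainwright~\cite{DuchiWa13} replaced the event $\Vhat\ne V$ by
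the event that a distance $\rho(\Vhat,V)$ is large. Their
Proposition~1 treats finite sets by the chain rule for entropy. Their
Proposition~2 treats subsets of $\R^d$ by passing to the limit along
finer and finer grids, under assumptions on surface area. Braun and
Pokutta~\cite{BraunPo15} and Chen, Guntuboyina and
Zhang~\cite{ChenGuZh16} removed the grids by applying the
data-processing inequality to the indicator of success, a method found
in Han and Verd\'u~\cite{HanVe94}. This is the simplest published proof
of the continuum inequality that we know, and it remains the standard
one~\cite{GerchinovitzMeSt20,ScarlettCe21,Esposito26}.

In effect, that proof optimizes a comparison density, obtains a binary
relative entropy, and then gives up the gain in order to reach a linear
bound. We write down a suitable comparison density at the outset, so
that neither step is needed. For the continuum inequality it is, roughly,
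an equal mixture of the prior and the prior conditioned on the ball
around the estimate. Section~\ref{sec:main} proves both propositions in
this way from the definitions of entropy and mutual information, and
Section~\ref{sec:minimax} applies the same step to minimax risk.


\section{Two Fano inequalities from one comparison}
\label{sec:main}

Throughout, $V\to X\to\Vhat$ is a Markov chain, with $V$ and $\Vhat$
taking values in measurable spaces $\cV$ and $\cW$. We fix a measurable
function $\rho:\cW\times\cV\to\R$ and a number $t$, and put
\begin{equation*}
  \ball_t(w):=\{v\in\cV:\rho(w,v)\le t\}
  \qquad\mbox{and}\qquad
  P_t:=\P(\rho(\Vhat,V)>t).
\end{equation*}
The setting of~\cite{DuchiWa13} is $\cW=\cV$; see
Appendix~\ref{sec:range}.

A \emph{posterior density} with respect to a $\sigma$-finite measure
$\lambda$ on $\cV$ is a density $f(v\mid x)$ for the law of $(V,X)$ with
respect to the product of $\lambda$ and the law of $X$. By definition,
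\begin{equation*}
  \E\log f(V\mid X)=
  \begin{cases}
    -H(V\mid X) & \mbox{if $\lambda$ is counting measure on a finite set,}\\
    I(V;X) & \mbox{if $\lambda$ is the law of $V$.}
  \end{cases}
\end{equation*}
In the second case, $I(V;X)=\infty$ if there is no such density. Our only
tool is Gibbs' inequality, in the form used by Barber and
Agakov~\cite{BarberAg03} to bound mutual information.

\begin{lemma}[Gibbs]
  \label{lemma:gibbs}
  Let $f$ be a posterior density with respect to $\lambda$. Let $g\ge0$
  be measurable, with $\int g(v\mid w)\,d\lambda(v)\le1$ for every
  $w\in\cW$ and with $\log g(V\mid\Vhat)$ integrable. Then
  \begin{equation*}
    \E\log g(V\mid\Vhat)\le\E\log f(V\mid X).
  \end{equation*}
\end{lemma}
\begin{proof}
  The variables $F=f(V\mid X)$ and $G=g(V\mid\Vhat)$ are almost surely
  positive and finite. By the Markov property, $f(\cdot\mid X)$ is also
  the density of $V$ given $(X,\Vhat)$, so
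  \begin{equation*}
    \E[G/F\mid X,\Vhat]
    =\int_{\{v\,:\,f(v\mid X)>0\}}g(v\mid\Vhat)\,d\lambda(v)\le1.
  \end{equation*}
  Now take expectations in $\log F\ge\log G+1-G/F$, which is
  $\log u\le u-1$ at $u=G/F$.
\end{proof}

\subsection{Discrete problems}

Let $\cW=\cV$ be finite, and write $\Nmax$ and $\Nmin$ for the largest
and smallest values of $|\ball_t(w)|$. The next statement is
Proposition~1 of~\cite{DuchiWa13}, except that $\rho$ need not be
symmetric.

\begin{proposition}
  \label{prop:discrete}
  Whatever the law of $V$,
  \begin{equation}
    \label{eqn:discrete}
    H(V\mid\Vhat)\le h_2(P_t)+P_t\log(|\cV|-\Nmin)+(1-P_t)\log\Nmax.
  \end{equation}
\end{proposition}

\noindent
Lemma~\ref{lemma:fano} is the case $\rho(w,v)=\mathbf{1}\{w\ne v\}$ and
$t=0$. In that case the proof below is essentially
Gallager's~\cite[Section 4.3]{Gallager68}.

\begin{proof}
  Set
  \begin{equation*}
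    g(v\mid w)=
    \begin{cases}
      (1-P_t)/\Nmax & \mbox{if } v\in\ball_t(w),\\
      P_t/(|\cV|-\Nmin) & \mbox{otherwise.}
    \end{cases}
  \end{equation*}
  A case with zero denominator never arises, and a case with zero
  numerator has probability zero. Since
  $\sum_v g(v\mid w)\le(1-P_t)+P_t=1$, Lemma~\ref{lemma:gibbs} with
  $X=\Vhat$ and counting measure gives
  $H(V\mid\Vhat)\le-\E\log g(V\mid\Vhat)$. This is
  inequality~\eqref{eqn:discrete}.
\end{proof}

\subsection{Continuous problems}

We return to general $\cV$ and $\cW$. Let $\mu$ be the law of $V$, and
define
\begin{equation*}
  R_t:=\frac{1}{\sup_{w\in\cW}\mu(\ball_t(w))}\in[1,\infty].
\end{equation*}
The bounds below are understood to be vacuous if $I(V;X)=\infty$ or if
the logarithm in the denominator is zero.

\begin{proposition}
  \label{prop:continuum}
  Whatever the law of $V$,
  \begin{equation}
    \label{eqn:general}
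    \P(\rho(\Vhat,V)>t)\ge1-\frac{I(V;X)+\log2}{\log(1+R_t)}.
  \end{equation}
\end{proposition}
\begin{proof}
  Suppose that $I(V;X)<\infty$. For a finite $R$ with $0<R\le R_t$, the
  function
  \begin{equation*}
    g(v\mid w)=\frac{1+R\,\mathbf{1}\{v\in\ball_t(w)\}}{2}
  \end{equation*}
  has $\mu$-integral $(1+R\mu(\ball_t(w)))/2\le1$. Hence
  Lemma~\ref{lemma:gibbs} with $\lambda=\mu$ gives
  \begin{equation}
    \label{eqn:one-step}
    (1-P_t)\log(1+R)-\log2=\E\log g(V\mid\Vhat)\le I(V;X).
  \end{equation}
  Take $R=R_t$, or let $R\to\infty$ if $R_t=\infty$.
\end{proof}

The numerator in~\eqref{eqn:general} is nonnegative
by~\eqref{eqn:one-step}. The bound therefore remains true with
$\log R_t$ in place of $\log(1+R_t)$, and also with ``$\ge t$'' in place
of ``$>t$''. Taking $\mu$ uniform gives Proposition~2 and Corollary~1
of~\cite{DuchiWa13}.

\begin{corollary}
  \label{cor:uniform}
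  Let $\cW=\cV$ and let $V$ be uniform on $\cV$. If $\cV\subset\R^d$ and
  $0<\vol(\cV)<\infty$, then
  \begin{equation}
    \label{eqn:volume}
    \P(\rho(\Vhat,V)\ge t)\ge1-\frac{I(V;X)+\log2}
    {\log\frac{\vol(\cV)}{\sup_{w\in\cV}\vol(\ball_t(w))}}.
  \end{equation}
  If instead $\cV$ is finite, then
  $P_t\ge1-(I(V;X)+\log2)/\log(|\cV|/\Nmax)$.
\end{corollary}

\noindent
Our balls are subsets of $\cV$ by definition, so the volume ratio is
exactly that of~\cite{DuchiWa13}. We have not needed their conditions on
surface area, the continuity of $\rho$ used in their proof, or their
condition $|\cV|-\Nmin>\Nmax$.

We now compare this with the data-processing
proof~\cite{BraunPo15,ChenGuZh16}, which also covers general priors. Let
$p=1-P_t$, and let $q$ be the probability of success when $V$ and $\Vhat$
are drawn independently from their marginals. That proof checks that
$q\le1/R_t$ and argues that
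\begin{equation*}
  I(V;X)\ge I(V;\Vhat)
  \ge p\log\frac pq+(1-p)\log\frac{1-p}{1-q}
  \ge p\log\frac1q-h_2(p)
  \ge p\log R_t-\log2.
\end{equation*}
The first two steps quote the data-processing inequality. Even when they
are merged, the usual proof takes one convexity estimate on the success
event and another on its complement. The bound $h_2\le\log2$ is a third.
Inequality~\eqref{eqn:one-step} replaces the whole chain by a single such
estimate. It involves neither $q$ nor $h_2$, and $\log2$ enters only as
the normalization of $g$. The estimate that remains is no stronger than
the theorem: Appendix~\ref{sec:converse} recovers $\log u\le u-1$
from~\eqref{eqn:volume}.

The closest precedent for our choice of $g$ is the entropy inequality
\begin{equation*}
  P(A)\le\frac{D_{\rm kl}(P\|Q)+\log2}{\log(1+1/Q(A))}
\end{equation*}
from the theory of hydrodynamic limits~\cite[Appendix 1, Section
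8]{KipnisLa99}, obtained there from the variational formula for relative
entropy. Together with data processing it implies~\eqref{eqn:general}, so
we do not claim the denominator $\log(1+R_t)$ as new. Our proof uses the
same kind of test function, normalized in advance and applied directly to
the posterior, which makes both of those tools unnecessary. Small-ball
lower bounds on Bayes risk appear already in Zhang~\cite[Theorem
6.1]{Zhang06}, and Massart~\cite[Chapter 2]{Massart07} proves Birg\'e's
variant of Fano's inequality by a variational argument. Liu, Fan and
G\"und\"uz~\cite[Section IV-A]{LiuFaGu26} point out that binary data
processing amounts to optimizing over two-valued test functions.


\section{Consequences for minimax risk}
\label{sec:minimax}

Since Corollary~\ref{cor:uniform} contains the bounds
of~\cite{DuchiWa13}, it can replace them in any application. For squared
error it is quicker to take a Gaussian $g$ in Lemma~\ref{lemma:gibbs},
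which avoids integrating tail bounds. This is the classical argument
behind Shannon's lower bound on the rate-distortion
function~\cite{Shannon59}.

\begin{corollary}
  \label{cor:regression}
  Let $Y\sim\normal(A\theta,\sigma^2I)$, where $\theta\in\R^d$ and $A$ has
  rank $d$ and largest singular value $\gamma_{\max}(A)$. Every
  estimator $\widehat\theta$ satisfies
  \begin{equation*}
    \sup_{\theta\in\R^d}\E_\theta\|\widehat\theta(Y)-\theta\|_2^2
    \ge\frac{d\sigma^2}{\det(A^\top A)^{1/d}}
    \ge\frac{d\sigma^2}{\gamma_{\max}^2(A)}.
  \end{equation*}
\end{corollary}

\noindent
This implies the regression bound in Corollary~6 of~\cite{DuchiWa13}.
When $A$ consists of $n$ stacked identity matrices, it gives the familiar
bound $d\sigma^2/n$ for a normal mean, which implies their Corollary~5.

\begin{proof}
  Draw $\theta=V$ from $\mu=\normal(0,\tau^2I)$ and put
  $\Vhat=\widehat\theta(Y)$. We may suppose that
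  $m:=\E\|\Vhat-V\|_2^2$ is finite. The posterior is Gaussian with
  covariance $\Sigma=(\tau^{-2}I+\sigma^{-2}A^\top A)^{-1}$, so
  $I(V;Y)=\frac d2\log(\tau^2/s)$ with $s=(\det\Sigma)^{1/d}$. Let
  $g(\cdot\mid w)$ be the density of $\normal(w,sI)$ with respect to
  $\mu$. Lemma~\ref{lemma:gibbs} gives
  \begin{equation*}
    \frac d2\log\frac{\tau^2}{s}-\frac{m}{2s}+\frac d2
    =\E\log g(V\mid\Vhat)\le\frac d2\log\frac{\tau^2}{s},
  \end{equation*}
  that is, $m\ge ds$. The maximum risk is at least $m$, and the claim
  follows as $\tau\to\infty$.
\end{proof}


\section{Conclusion}

Both inequalities of Duchi and Wainwright are instances of Gibbs'
inequality with a two-valued comparison function. Weights $1-P_t$ and
$P_t$ on a ball and its complement give the discrete inequality. Equal
weights on a ball and the whole space give the continuum inequality.


\appendix

\section{The range of the estimator}
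\label{sec:range}

The condition $\Vhat\in\cV$ is implicit in~\cite{DuchiWa13} and explicit
in~\cite{BraunPo15}. Inequality~\eqref{eqn:volume} can fail without it.
Let $\cV\subset\R^2$ be the union of three discs of radius $0.1$ centered
at the cube roots of unity, with Euclidean $\rho$ and $t=1.2$. A ball
centered in $\cV$ contains one disc and misses the other two, so the
volume ratio is $3$. For constant $X$ and $\Vhat=0$, the left side
of~\eqref{eqn:volume} is $0$, while the right side is
$1-\log2/\log3>0$. Proposition~\ref{prop:continuum} covers such
estimators by taking $\cW=\R^d$.


\section{Proof that inequality~\eqref{eqn:volume} contains Gibbs' inequality}
\label{sec:converse}

Nothing above depends on this appendix. Let $\phi$ be a piecewise
constant probability density on $[0,1)$, put $D=\int\phi\log\phi$, and
fix $0<\epsilon<1$. View $\cV=[0,1)$ as a circle, with $\rho$ the
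arc-length distance. Define a density $\psi$ to be $1/(2\epsilon)$ on the
arc of length $\epsilon$ centered at $0$. On the remaining arc,
parametrized by $s\in[0,1-\epsilon)$, let it be
$\phi(s/(1-\epsilon))/(2(1-\epsilon))$.

Let $V$ be uniform, let $Z$ be independent of $V$ with density $\psi$,
and set $X=\Vhat=V+Z$ modulo~$1$. Then $f(v\mid x)=\psi(x-v)$, so
\begin{equation*}
  I(V;X)=\int\psi\log\psi
  =\frac12\Big(\log\frac1\epsilon+D-\log(1-\epsilon)\Big)-\log2.
\end{equation*}
At $t=\epsilon/2$ the volume ratio is $1/\epsilon$ and the error
probability is $1/2$. Thus~\eqref{eqn:volume} says exactly that
$D\ge\log(1-\epsilon)$, and letting $\epsilon\to0$ gives $D\ge0$.

For positive probability vectors $a$ and $b$, let $\phi$ equal $a_i/b_i$
on consecutive intervals of length $b_i$. We obtain Gibbs' inequality
$\sum_i a_i\log(a_i/b_i)\ge0$. Finally, given $u>0$, take
$a=(\delta,1-\delta)$ and $b=(u\delta,1-u\delta)$, divide by $\delta$, and
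let $\delta\to0$. The result is $\log u\le u-1$.


\end{document}
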